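\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\hbt}{\hat{\boldsymbol{\theta}}_m}
\newcommand{\bT}{\boldsymbol{\Theta}}
\newcommand{\bP}{\boldsymbol{\Pi}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\var}{\operatorname{var}}
\allowdisplaybreaks

\begin{document}

\title[Monitoring volatility: an elementary proof]{An elementary proof of the null limit in sequential monitoring of volatility regimes}
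\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, we give a short, self-contained proof of the theorem of Horv\'ath, Trapani and Wang on the false alarm probability of weighted CUSUM monitoring of a GARCH(1,1) sequence. One argument covers stationary and explosive volatility, and both light and R\'enyi weights. Its starting point is that the ratio of the fitted to the true variance is a weighted average, whose weights decay geometrically in every regime. No strong approximation is used, and no result on GARCH estimation is taken for granted. The proof needs only four moments of the innovations. With one further estimate it also covers the boundary between the two regimes, which the original theorem excludes.
\end{abstract}

\maketitle

\section{Introduction}\label{intro}

Since \citet{CSW}, a standard way of detecting a changepoint in real time has been to fit a model on a training sample, and to raise an alarm when a CUSUM process built from the incoming data crosses a boundary; we refer to \citet{AK} for a review. For stationary GARCH sequences, \citet{BGHK} base such a scheme on the quasi-likelihood scores. \citet{HTW}, HTW henceforth, show that in the GARCH(1,1) model the scores can be monitored without knowing whether the volatility is stationary or explosive. They allow for light weights, and for the heavy R\'enyi weights of \citet{GRT}. Their main result (Theorem 3.1 in HTW), on which their simulations and their application rest, gives the limiting probability of a false alarm.

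The proof in HTW runs along two tracks, with five lemmas for the stationary regime and three for the explosive one. The first track imports the likelihood theory of \citet{BHK} and \citet{FZ04}, and the second that of \citet{JR}. In each of them, the scores are replaced by a sequence which \citet{HW} show to be a decomposable Bernoulli shift, and the partial sums are then coupled with a Wiener process through the strong approximation of \citet{AHHH}. We are not aware of any other proof.

We show that these ingredients can be dispensed with, by making three simplifications. First, we write the ratio of the fitted to the true variance as a weighted average. Upper bounds are then immediate, and lower bounds follow from Jensen's inequality, whatever the regime. Second, both boundary functions are at least a constant multiple of $k$ at time $k$, so that a single inequality removes the estimation error for both sets of weights. Third, what remains is a martingale, for which weak convergence and Doob's inequality suffice. Apart from elementary probability, we use only the ergodic theorem and the martingale functional central limit theorem. In particular, we prove the root-$m$ consistency of the estimator, which HTW quote. We do so because the available statements carry side conditions which are absent from their theorem, such as $\beta<1$ on the whole parameter space in the stationary case, or $E|\log\epsilon_0^2|<\infty$ in the explosive one (see \citealp{FZ12}, and Theorem 3.1 in \citealp{FZ13}).

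Several of our tools are borrowed. The bound \eqref{ratio} on ratios of conditional variances is of the type used by \citet{LH} and \citet{JR}. Normalising the fitted variance by the true one, and approximating its derivatives by stationary sequences, are ideas found in \citet{JR} and \citet{FZ12,FZ13}. Replacing strong approximations by a functional limit theorem and a H\'ajek--R\'enyi type bound is an established route in monitoring: see \citet{KW} and \citet{KS}, and also \citet{BK} and \citet{Ned} for martingale arguments. Our contribution is the reduction of the GARCH problem to these tools, in all regimes at once.

Section \ref{model} sets out the model and the monitoring schemes, the theorem is stated and discussed in Section \ref{asymptotics}, and Section \ref{conclusion} contains some closing remarks. The three lemmas which we need are in Appendix \ref{lemmas}, and the theorem is proved in Appendix \ref{proofs}.

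NOTATION. We write $\|\cdot\|$ for the Euclidean norm of a vector or a matrix, and $|X|_p=(E\|X\|^p)^{1/p}$. The gradient and the Hessian with respect to $\bt$ are $\nabla$ and $\nabla^2$, and $\nabla^0f=f$. The letters $C$ and $c_0$ stand for positive, finite constants, not necessarily the same at each appearance, which do not depend on $m$, on time indices, or on the running parameter $\bt$.

\section{Model, assumptions, and monitoring schemes}\label{model}

\subsection{Model and assumptions}

The null hypothesis $H_0$ states that the same parameter $\bt_0=(\alpha_0,\beta_0,\omega_0)^\top$ governs the training sample $y_1,\dots,y_m$ and all later observations, viz.
\begin{equation}\label{garch}
y_i=\sigma_i\epsilon_i\quad\text{and}\quad\sigma_i^2=\omega_0+\alpha_0y_{i-1}^2+\beta_0\sigma_{i-1}^2,\qquad i\geq1.
\end{equation}

\begin{assumption}\label{a1}
The parameter $\bt_0$ lies in $\bT=[\underline\alpha,\overline\alpha]\times[\underline\beta,\overline\beta]\times[\underline\omega,\overline\omega]\subset(0,\infty)^3$.
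\end{assumption}

\begin{assumption}\label{a2}
The sequence $\{\epsilon_i,i\in\mathbb Z\}$ is i.i.d., with $E\epsilon_0=0$, $E\epsilon_0^2=1$ and $0<\var(\epsilon_0^2)<\infty$.
\end{assumption}

The requirement that $\bT$ contains $\bt_0$ is implicit in HTW, who assume in addition that $E|\epsilon_0|^\kappa<\infty$ for some $\kappa>4$. The regime is determined by
\[
\gamma=E\log(\alpha_0\epsilon_0^2+\beta_0):
\]
it is stationary if $\gamma<0$, and explosive if $\gamma>0$. We call $\gamma=0$ the boundary case.

\subsection{Estimator, detector and stopping times}

For $\bt=(\alpha,\beta,\omega)^\top\in\bT$ and $i\geq1$, let
\begin{equation}\label{filter}
\bar\sigma_i^2(\bt)=\omega+\alpha y_{i-1}^2+\beta\bar\sigma_{i-1}^2(\bt)
\quad\text{and}\quad
\bar\ell_i(\bt)=\log\bar\sigma_i^2(\bt)+\frac{y_i^2}{\bar\sigma_i^2(\bt)}.
\end{equation}
The initial values $y_0^2$, $\sigma_0^2$ and $\bar\sigma_0^2$ are arbitrary nonnegative constants; random initial values which are independent of $\{\epsilon_i,i\geq1\}$ are covered by conditioning. The Quasi Maximum Likelihood (QML) estimator $\hbt$ is any measurable minimiser of $\sum_{i=1}^m\bar\ell_i(\bt)$ over $\bT$.\footnote{HTW write ``argmax'', but up to constants $\bar\ell_i$ is the negative of the Gaussian log likelihood.} Let $\mathbf s_i=(\partial\bar\ell_i(\hbt)/\partial\alpha,\partial\bar\ell_i(\hbt)/\partial\beta)^\top$. The detector of HTW is
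\[
\mathcal D_m(k)=\mathbf r_{m,k}^\top\hat{\bD}_m^{-1}\mathbf r_{m,k},
\quad\text{where}\quad
\mathbf r_{m,k}=\sum_{i=m+1}^{m+k}\mathbf s_i
\quad\text{and}\quad
\hat{\bD}_m=\frac1m\sum_{i=1}^m\mathbf s_i\mathbf s_i^\top .
\]
We let the recursion \eqref{filter} run on after time $m$, as in the implementation guidelines of HTW. In their Section 2.2 it is restarted from $\sigma_m^2$ instead; our proof covers both conventions.

Given a horizon $n=n(m)$, a trimming sequence $r=r(m)$ and a critical value $c>0$, the stopping times are
\begin{align*}
\tau_m&=\min\{1\leq k<n:\ \mathcal D_m(k)\geq c\,n(k/n)^\eta\},&&\text{for }0\leq\eta<1,\\
\bar\tau_m&=\min\{r\leq k<n:\ \mathcal D_m(k)\geq c\,r(k/r)^\eta\},&&\text{for }\eta>1,
\end{align*}
each being set equal to $n$ if there is no such $k$.

\begin{assumption}\label{a3}
As $m\to\infty$, $n\to\infty$ with $n=o(m)$.
\end{assumption}

\begin{assumption}\label{a4}
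As $m\to\infty$, $r\to\infty$ with $r=o(n)$.
\end{assumption}

\section{Asymptotics under the null}\label{asymptotics}

Let $\{\bW(t),t\geq0\}$ be a standard Wiener process in $\mathbb R^2$.

\begin{theorem}\label{main}
We assume that \eqref{garch} and Assumptions \ref{a1}--\ref{a3} hold, with any value of $\gamma$.

\noindent(i) For $0\leq\eta<1$,
\[
\lim_{m\to\infty}P\{\tau_m=n\}=P\Big\{\sup_{0<t\leq1}t^{-\eta}\|\bW(t)\|^2\leq c\Big\}.
\]
(ii) For $\eta>1$, under the further Assumption \ref{a4},
\[
\lim_{m\to\infty}P\{\bar\tau_m=n\}=P\Big\{\sup_{1\leq t<\infty}t^{-\eta}\|\bW(t)\|^2\leq c\Big\}.
\]
\end{theorem}

Theorem 3.1 of HTW is contained in the case $\gamma\neq0$. They leave out $\gamma=0$ for want of a rate of divergence for $\sigma_i$. In that case, the asymptotic normality result of \citet{FZ13} assumes, in essence, that $E\sigma_i^{-2}=o(i^{-1/2})$; see also Remark 3 in \citet{TGL}. We only need negative moments of $\sigma_i$ to be $O(i^{-1/2})$, and this is always true. The additional argument is confined to Section \ref{boundary}, which plays no part in the proof of the original theorem.

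We add a remark on critical values. Since $\{t\bW(1/t),t>0\}$ is again a Wiener process, the supremum in part (ii) has the same law as $\sup_{0<t\leq1}\|\bW(t)\|^2/t^{2-\eta}$. Thus, for $1<\eta\leq2$, the critical values are those of part (i) with $2-\eta$ in place of $\eta$. The display which follows Theorem 3.1 in the arXiv version of HTW has the exponent $1-\eta$ instead, and the right panel of their Table 4.1 is based on it. For example, the $5\%$ critical value for $\eta=1.3$ should be their entry for $\eta=0.7$, which is $8.622$, rather than $7.024$.

\section{Conclusions}\label{conclusion}

The null limit of the monitoring schemes of HTW follows from a Lipschitz bound on the likelihood, a law of large numbers, and standard martingale theory. The sign of $\gamma$ matters only through the behaviour of $\sigma_i^{-2}$. Either this sequence has a nondegenerate stationary limit, and $\omega_0$ is estimated at the usual rate; or it tends to zero, and the value of $\omega$ is immaterial. The extreme value limit for $\eta=1$ and the laws of the detection delays (Theorems 3.2--3.4 in HTW) are separate results, which we have not revisited.

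{\footnotesize
\begin{thebibliography}{99}

\bibitem[Aue et~al.(2014)]{AHHH}
Aue, A., S.~H\"ormann, L.~Horv\'ath, and M.~Hu\v{s}kov\'a (2014). Dependent functional linear models with applications to monitoring structural change. {\em Statistica Sinica\/} 24, 1043--1073.

\bibitem[Aue and Kirch(2024)]{AK}
Aue, A. and C.~Kirch (2024). The state of cumulative sum sequential changepoint testing 70 years after Page. {\em Biometrika\/} 111, 367--391.

\bibitem[Bardet and Kengne(2014)]{BK}
Bardet, J.-M. and W.~Kengne (2014). Monitoring procedure for parameter change in causal time series. {\em Journal of Multivariate Analysis\/} 125, 204--221.

\bibitem[Berkes et~al.(2004)]{BGHK}
Berkes, I., E.~Gombay, L.~Horv\'ath, and P.~Kokoszka (2004). Sequential change-point detection in GARCH$(p,q)$ models. {\em Econometric Theory\/} 20, 1140--1167.

\bibitem[Berkes et~al.(2003)]{BHK}
Berkes, I., L.~Horv\'ath, and P.~Kokoszka (2003). GARCH processes: structure and estimation. {\em Bernoulli\/} 9, 201--227.

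\bibitem[Chu et~al.(1996)]{CSW}
Chu, C., M.~Stinchcombe, and H.~White (1996). Monitoring structural change. {\em Econometrica\/} 64, 1045--1065.

\bibitem[Francq and Zako\"{\i}an(2004)]{FZ04}
Francq, C. and J.-M. Zako\"{\i}an (2004). Maximum likelihood estimation of pure GARCH and ARMA-GARCH processes. {\em Bernoulli\/} 10, 605--637.

\bibitem[Francq and Zako\"{\i}an(2012)]{FZ12}
Francq, C. and J.-M. Zako\"{\i}an (2012). Strict stationarity testing and estimation of explosive and stationary generalized autoregressive conditional heteroscedasticity models. {\em Econometrica\/} 80, 821--861.

\bibitem[Francq and Zako\"{\i}an(2013)]{FZ13}
Francq, C. and J.-M. Zako\"{\i}an (2013). Inference in nonstationary asymmetric GARCH models. {\em The Annals of Statistics\/} 41, 1970--1998.

\bibitem[Ghezzi et~al.(2024)]{GRT}
Ghezzi, F., E.~Rossi, and L.~Trapani (2024). Fast online changepoint detection. arXiv:2402.04433.

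\bibitem[Horv\'ath et~al.(2024)]{HTW}
Horv\'ath, L., L.~Trapani, and S.~Wang (2024). Sequential monitoring for explosive volatility regimes. arXiv:2404.17885.

\bibitem[Horv\'ath and Wang(2024)]{HW}
Horv\'ath, L. and S.~Wang (2024). Detecting changes in GARCH(1,1) processes without assuming stationarity. SSRN 4712255.

\bibitem[Jacod and Shiryaev(2003)]{JS}
Jacod, J. and A.~N. Shiryaev (2003). {\em Limit Theorems for Stochastic Processes\/} (2nd ed.). Springer.

\bibitem[Jensen and Rahbek(2004)]{JR}
Jensen, S.~T. and A.~Rahbek (2004). Asymptotic inference for nonstationary GARCH. {\em Econometric Theory\/} 20, 1203--1226.

\bibitem[Kirch and Stoehr(2022)]{KS}
Kirch, C. and C.~Stoehr (2022). Sequential change point tests based on U-statistics. {\em Scandinavian Journal of Statistics\/} 49, 1184--1214.

\bibitem[Kirch and Weber(2018)]{KW}
Kirch, C. and S.~Weber (2018). Modified sequential change point procedures based on estimating functions. {\em Electronic Journal of Statistics\/} 12, 1579--1613.

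\bibitem[Kozlov(1976)]{Koz}
Kozlov, M.~V. (1976). On the asymptotic behavior of the probability of non-extinction for critical branching processes in a random environment. {\em Theory of Probability and its Applications\/} 21, 791--804.

\bibitem[Lee and Hansen(1994)]{LH}
Lee, S.-W. and B.~E. Hansen (1994). Asymptotic theory for the GARCH(1,1) quasi-maximum likelihood estimator. {\em Econometric Theory\/} 10, 29--52.

\bibitem[Ned\'enyi(2014)]{Ned}
Ned\'enyi, F. (2014). A CUSUM type change detection test based on martingale differences. arXiv:1407.4412.

\bibitem[Tao et~al.(2024)]{TGL}
Tao, Y., H.~Gong, and D.~Li (2024). Asymmetric GARCH modelling without moment conditions. arXiv:2410.00574.

\end{thebibliography}
}

\appendix

\section{Technical lemmas}\label{lemmas}

Throughout, \eqref{garch} and Assumptions \ref{a1} and \ref{a2} are in force. The lemmas hold for every $\gamma$; for $\gamma=0$, two estimates are postponed to Section \ref{boundary}.

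Let $\cF_i$ be the $\sigma$-field generated by $\{\epsilon_j,j\leq i\}$, and put
\[
a_i=\alpha_0\epsilon_i^2+\beta_0,\qquad b_i=\beta_0/a_i,\qquad B_{i,j}=b_{i-1}\cdots b_{i-j},\qquad B_{i,0}=1.
\]
Since $\sigma_{i+1}^2=\omega_0+a_i\sigma_i^2$ for $i\geq1$, we have
\begin{equation}\label{ratio}
\sigma_i^2\geq\omega_0\quad\text{and}\quad\beta_0^j\sigma_{i-j}^2/\sigma_i^2\leq B_{i,j},\qquad0\leq j<i,
\end{equation}
and $B_{i,j}$ is independent of $\sigma_{i-j}$. The $b_i$ are i.i.d., nondegenerate and take values in $(0,1]$, so that $|B_{i,j}|_{14}=q^j$ with $q=|b_0|_{14}<1$. Also $\log\beta_0<\gamma$, whence $\beta_0<1$ if $\gamma\leq0$. We fix $\lambda>1$ such that $\lambda q<1$ and, if $\gamma\leq0$, $\lambda\beta_0<1$. Then
\[
K_i=\sum_{j=0}^{i-1}\lambda^jB_{i,j}
\]
is $\cF_{i-1}$-measurable, with $K_i\geq1$ and $|K_i|_{14}\leq C$.

It is convenient to treat the starting value of the recursion \eqref{filter} as a fourth variable $s$, ranging between $\sigma_0^2$ and $\bar\sigma_0^2$. Let $v_i=v_i(\bt,s)$ be the resulting fitted variance divided by $\sigma_i^2$, and let
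\[
\ell_i(\bt,s)=\log\sigma_i^2+\log v_i+\epsilon_i^2/v_i .
\]
Thus $\bar\ell_i(\bt)=\ell_i(\bt,\bar\sigma_0^2)$. We write $\ell_i(\bt)=\ell_i(\bt,\sigma_0^2)$ and $\bd_i=\nabla v_i(\bt_0,\sigma_0^2)$. Since $v_i$ is $\cF_{i-1}$-measurable and $v_i(\bt_0,\sigma_0^2)=1$, differentiation gives
\begin{equation}\label{score}
\nabla\ell_i(\bt_0)=(1-\epsilon_i^2)\bd_i\quad\text{and}\quad E[\nabla^2\ell_i(\bt_0)\mid\cF_{i-1}]=\bd_i\bd_i^\top .
\end{equation}
Finally, $\bP$ selects the coordinates which can be estimated: it is the identity if $\gamma<0$, and $\bP(\alpha,\beta,\omega)^\top=(\alpha,\beta,0)^\top$ if $\gamma\geq0$.

\begin{lemma}\label{lip}
(i) For all $\bt\in\bT$, we have $-\log v_i\leq CK_i$.

\noindent(ii) There are $\delta>0$ and random variables $G_i,R_i\geq0$, with
\begin{equation}\label{moments}
EG_i^2\leq C\quad\text{and}\quad E(R_i+R_i^2)\leq Ci^{-1/2},
\end{equation}
such that $\|\nabla^2\ell_i(\bt_0)\|\leq G_i$ and, for all $\bt\in\bT$ with $|\beta-\beta_0|\leq\delta$,
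\begin{equation}\label{lipschitz}
\|\nabla^\nu\bar\ell_i(\bt)-\nabla^\nu\ell_i(\bt_0)\|\leq G_i\|\bP(\bt-\bt_0)\|+R_i,\qquad\nu=0,1,2.
\end{equation}
\end{lemma}

\begin{proof}
Let $e_1=\omega+\alpha y_0^2+\beta s$ and $e_l=\omega+\alpha y_{l-1}^2$ for $l\geq2$, and let $e_l^0\leq\sigma_l^2$ be the value of $e_l$ at $(\bt_0,\sigma_0^2)$. Solving the recursions and using \eqref{ratio}, we obtain
\begin{equation}\label{average}
v_i=\sum_{j=0}^{i-1}p_{i,j}\,\frac{e_{i-j}}{e_{i-j}^0}\Big(\frac{\beta}{\beta_0}\Big)^j,
\quad\text{where}\quad
p_{i,j}=\frac{\beta_0^je_{i-j}^0}{\sigma_i^2}\leq B_{i,j}
\quad\text{and}\quad\sum_{j=0}^{i-1}p_{i,j}=1.
\end{equation}
The ratios $e_l/e_l^0$, their reciprocals and their partial derivatives are all bounded by a constant. Hence Jensen's inequality gives $-\log v_i\leq C\sum_j(1+j)p_{i,j}\leq CK_i$, which is part (i).

Choose $\delta$ so small that $(1+j)^3(\beta/\beta_0)^{\pm j}\leq C\lambda^j$ for all $j\geq0$ and $|\beta-\beta_0|\leq\delta$. For such $\beta$, \eqref{average} shows that $v_i$ and its partial derivatives up to order three are bounded by $CK_i$. So is $1/v_i$, again by Jensen's inequality. A partial derivative of $\log v_i$ or of $1/v_i$, of order one, two or three, is a linear combination of products of at most seven of these quantities. The corresponding derivatives of $\ell_i(\bt,s)$ are therefore bounded by
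\[
G_i=C(1+\epsilon_i^2)K_i^7 .
\]
Suppose that one of the differentiations is with respect to $s$ or, in the case $\gamma\geq0$, with respect to $\omega$. Then each product has a factor equal to $\partial v_i/\partial s=\beta^i/\sigma_i^2$, respectively to $\partial v_i/\partial\omega=\sum_{j<i}\beta^j/\sigma_i^2$, or to a derivative thereof. So the bound improves to
\begin{equation}\label{R}
R_i=C(1+\epsilon_i^2)K_i^6\Delta_i,\quad\text{where}\quad
\Delta_i=\begin{cases}(\lambda\beta_0)^i,&\text{if }\gamma<0,\\[2pt] \sigma_i^{-2}\sum_{j=0}^{i-1}(\lambda\beta_0)^j,&\text{if }\gamma\geq0.\end{cases}
\end{equation}
With $C$ large enough, the mean value theorem on the segment from $(\bt_0,\sigma_0^2)$ to $(\bt,\bar\sigma_0^2)$ now yields \eqref{lipschitz}.

By independence and H\"older's inequality, $|G_i|_2\leq C$ and $|R_i|_2\leq C|\Delta_i|_{14}$. If $\gamma<0$, the last bound decays geometrically. If $\gamma>0$, then $Ea_0^{-t}<1$ for some $0<t<1$, because the derivative of $Ea_0^{-t}$ at $t=0$ is $-\gamma$. By \eqref{ratio},
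\begin{equation}\label{explosive}
E\sigma_l^{-28}\leq CE\sigma_l^{-2t}\leq C(Ea_0^{-t})^{l}
\quad\text{and}\quad
|\Delta_i|_{14}\leq\sum_{j=0}^{i-1}(\lambda q)^j|\sigma_{i-j}^{-2}|_{14},
\end{equation}
so the decay is geometric again. This proves \eqref{moments} for $\gamma\neq0$; for $\gamma=0$, see Section \ref{boundary}.
\end{proof}

For $i\geq1$, we define
\begin{equation}\label{zpi}
\bz_i=\frac{(y_i^2,\sigma_i^2,1)^\top}{\sigma_{i+1}^2}=\frac{(\epsilon_i^2,1,\sigma_i^{-2})^\top}{a_i+\omega_0\sigma_i^{-2}}
\quad\text{and}\quad
\pi_i=\frac{\beta_0\sigma_i^2}{\sigma_{i+1}^2}=\frac{\beta_0}{a_i+\omega_0\sigma_i^{-2}},
\end{equation}
so that $\|\bz_i\|\leq C$ and $\pi_i\leq b_i$. Subtracting the recursion in \eqref{garch} from the one in \eqref{filter}, and then differentiating, we get
\begin{equation}\label{recursion}
v_{i+1}-1=(\bt-\bt_0)^\top\bz_i+\frac{\beta}{\beta_0}\pi_i(v_i-1)
\quad\text{and}\quad
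\bd_{i+1}=\bz_i+\pi_i\bd_i .
\end{equation}

\begin{lemma}\label{lln}
Let $\bX_i$ be any of $\bz_i$, $\bd_i$ and $(1-\epsilon_i^2)\bd_i$. Then $\{\|\bX_i\|^2,i\geq1\}$ is uniformly integrable, and there is a matrix $\mathbf A$ such that
\[
\lim_{N\to\infty}\sup_{l\geq0}E\Big\|\frac1N\sum_{i=l+1}^{l+N}\bX_i\bX_i^\top-\mathbf A\Big\|=0
\quad\text{and}\quad
\bu^\top\mathbf A\bu\geq c_0\|\bP\bu\|^2\ \text{ for all }\bu\in\mathbb R^3 .
\]
If $\mathbf J$ denotes the limit for $\bd_i$, then the limit for $(1-\epsilon_i^2)\bd_i$ is $\var(\epsilon_0^2)\mathbf J$.
\end{lemma}

\begin{proof}
If $\gamma<0$, the strong law of large numbers shows that $h_i=\omega_0(1+\sum_{j\geq1}a_{i-1}\cdots a_{i-j})$ is finite, and that $\sigma_i^2-h_i=a_{i-1}\cdots a_1(\sigma_1^2-h_1)\to0$, almost surely. In this case we set $x_i=1/h_i$; if $\gamma\geq0$, we set $x_i=0$. In all cases $\sigma_i^{-2}-x_i\to0$ in probability (by \eqref{explosive} if $\gamma>0$, and by \eqref{critical} if $\gamma=0$).

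For $i\in\mathbb Z$, define $\bz_i^*$ and $\pi_i^*$ by writing $x_i$ for $\sigma_i^{-2}$ in the right-hand expressions in \eqref{zpi}. These expressions are bounded and Lipschitz in $\sigma_i^{-2}\geq0$, uniformly in $\epsilon_i$, so $|\bz_i-\bz_i^*|_4+|\pi_i-\pi_i^*|_4\to0$. Since $\pi_i^*\leq b_i$, the series
\[
\bd_i^*=\bz_{i-1}^*+\sum_{j\geq1}\pi_{i-1}^*\cdots\pi_{i-j}^*\,\bz_{i-j-1}^*
\]
converges in $L^4$, and $\bd_{i+1}^*=\bz_i^*+\pi_i^*\bd_i^*$. As $b_i$ is independent of $\bd_i-\bd_i^*$, \eqref{recursion} gives
\[
|\bd_{i+1}-\bd_{i+1}^*|_2\leq q|\bd_i-\bd_i^*|_2+|\bz_i-\bz_i^*|_2+|\pi_i-\pi_i^*|_4|\bd_0^*|_4,
\]
and therefore $|\bd_i-\bd_i^*|_2\to0$. In each of the three cases, then, $|\bX_i-\bX_i^*|_2\to0$, where $\bX_i^*$ is a fixed square integrable function of $(\epsilon_i,\epsilon_{i-1},\dots)$, and hence is stationary and ergodic. Uniform integrability follows, and the $L^1$ ergodic theorem gives the limits, with $\mathbf A=E\bX_0^*\bX_0^{*\top}$. The last claim holds because $\epsilon_0$ and $\bd_0^*$ are independent.

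If $\gamma\geq0$, the third coordinate of $\bX_0^*$ vanishes. So, in every regime, it remains to check that $\bu^\top\mathbf A\bu=0$ implies $\bP\bu=\mathbf0$. If $\bu^\top\bd_0^*=0$ a.s., then $\bu^\top\bz_0^*=0$ a.s., by stationarity and the recursion. The latter means that $u_1\epsilon_0^2+u_2+u_3x_0=0$ a.s. As $\epsilon_0^2$ is nondegenerate and independent of $x_0$, we get $u_1=0$. If $\gamma\geq0$, then $x_0=0$ and $u_2=0$. If $\gamma<0$, then $x_0$ is nondegenerate, because $h_1=\omega_0+a_0h_0$ with $a_0$ nondegenerate; hence $u_2=u_3=0$.
\end{proof}

The last lemma is the familiar rate of the QML estimator. Only its statement is used later.

\begin{lemma}\label{rate}
We have $\hat\bu_m:=\bP(\hbt-\bt_0)=O_P(m^{-1/2})$.
\end{lemma}

\begin{proof}
We begin with consistency. Take $s=\bar\sigma_0^2$, and let $f_i=f_i(\bt)=\min(1/v_i,m^{1/4})$ and $\varphi(x)=x-1-\log x\geq0$. By Lemma \ref{lip}(i),
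\[
-\log v_i-\log f_i\leq\max\big(0,CK_i-\tfrac14\log m\big)\leq CK_i^2/\log m .
\]
Since $\bar\ell_i(\bt)-\ell_i(\bt_0)\geq\log v_i+\epsilon_i^2(f_i-1)$, it follows that, for all $\bt\in\bT$,
\begin{equation}\label{basic}
\varphi(f_i)\leq[\bar\ell_i(\bt)-\ell_i(\bt_0)]+(\epsilon_i^2-1)+\frac{CK_i^2}{\log m}+(1-\epsilon_i^2)f_i .
\end{equation}
We sum over $i\leq m$ at $\bt=\hbt$. By the definition of $\hbt$ and \eqref{lipschitz}, the first term contributes at most $\sum_{i\leq m}[\bar\ell_i(\bt_0)-\ell_i(\bt_0)]\leq\sum_{i\leq m}R_i=O_P(m^{1/2})$. The second and the third contribute $o_P(m)$.

For the fourth, $Z_m(\bt)=\sum_{i\leq m}(1-\epsilon_i^2)f_i(\bt)$, we use a standard grid argument. For $x\geq0$ we have $e^{-x}\leq1-x+x^2/2$, and so $Ee^{x(1-\epsilon_0^2)}\leq\exp(x^2E\epsilon_0^4/2)$. Conditioning successively, with $x=m^{-3/4}f_i\leq m^{-1/2}$, we obtain $E\exp(m^{-3/4}Z_m(\bt))\leq C$, whence
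\[
P\{Z_m(\bt)>m^{7/8}\}\leq C\exp(-m^{1/8})\qquad\text{for each }\bt\in\bT .
\]
Thus, with probability tending to one, $Z_m\leq m^{7/8}$ at all the $O(m^6)$ points of a grid of mesh $m^{-2}$ in $\bT$. Now $\bar\sigma_i^2(\bt)$ is a polynomial of degree at most $i$ with nonnegative coefficients, so $\|\nabla\log v_i\|\leq Ci$ on $\bT$, and $f_i$ is Lipschitz with constant $Cm^{5/4}$ for $i\leq m$. Moving $\hbt$ to the nearest grid point therefore changes $Z_m$ by at most $Cm^{-3/4}\sum_{i\leq m}|1-\epsilon_i^2|=o_P(m)$.

Hence \eqref{basic} gives $\sum_{i\leq m}\varphi(f_i(\hbt))=o_P(m)$. For $m\geq16$ we have $\min(1,|v_i-1|^2)\leq C\varphi(f_i)$, as is seen by treating $v_i\in[1/2,2]$ and $v_i\notin[1/2,2]$ separately. Since $(\bt-\bt_0)^\top\bz_i$ is bounded, the first identity in \eqref{recursion} yields
\[
\sum_{i=1}^{m-1}\big((\hbt-\bt_0)^\top\bz_i\big)^2\leq C\sum_{i=1}^m\varphi(f_i(\hbt))=o_P(m),
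\]
and Lemma \ref{lln} shows that $\hat\bu_m=o_P(1)$.

We turn to the rate. The point $\tilde{\bt}=\hbt-\hat\bu_m$ lies in $\bT$, and $\bP(\tilde{\bt}-\bt_0)=\mathbf0$. By Taylor's formula, for some $\bt'$ between $\tilde{\bt}$ and $\hbt$,
\[
0\geq\sum_{i=1}^m[\bar\ell_i(\hbt)-\bar\ell_i(\tilde{\bt})]
=\hat\bu_m^\top\sum_{i=1}^m\nabla\bar\ell_i(\tilde{\bt})+\frac12\hat\bu_m^\top\Big(\sum_{i=1}^m\nabla^2\bar\ell_i(\bt')\Big)\hat\bu_m .
\]
By \eqref{score}, $\nabla\ell_i(\bt_0)$ and $\nabla^2\ell_i(\bt_0)-\bd_i\bd_i^\top$ are martingale differences, and they are bounded in $L^2$ by Lemmas \ref{lip} and \ref{lln}. Together with \eqref{moments}, \eqref{lipschitz} and Lemma \ref{lln}, this shows that the sum of the gradients is $O_P(m^{1/2})$, and that the sum of the Hessians is $m\mathbf J+o_P(m)$. Therefore $m(c_0+o_P(1))\|\hat\bu_m\|^2\leq O_P(m^{1/2})\|\hat\bu_m\|$, and the lemma follows.
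\end{proof}

\section{Proofs}\label{proofs}

\subsection{The main argument}

We use the martingale functional central limit theorem in the following form (see \citealp{JS}, Theorem VIII.3.33). For each $m$, let $\{\boldsymbol\zeta_{m,j},j\geq1\}$ be martingale differences in $\mathbb R^2$, with $\{\|\boldsymbol\zeta_{m,j}\|^2\}_{m,j}$ uniformly integrable (which implies Lindeberg's condition), and let $N=N(m)\to\infty$. Suppose that, for each $t>0$, the sum of their first $\lfloor Nt\rfloor$ conditional covariance matrices, divided by $N$, tends to $t\bD$ in probability, where $\bD$ is nonrandom. Then $N^{-1/2}\sum_{j\leq Nt}\boldsymbol\zeta_{m,j}$ converges weakly to $\bD^{1/2}\bW(t)$ in the Skorokhod space on $[0,\infty)$.

\begin{proof}[Proof of Theorem \ref{main}]
We prove the two parts together. Let $N=n$ and $I=(0,1]$ in part (i), and $N=r$ and $I=[1,\infty)$ in part (ii). Put $w_k=N(k/N)^\eta$ and $\mathcal K=\{1\leq k<n:k/N\in I\}$. We have to show that $P\{T_m<c\}\to P\{T\leq c\}$, where
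\[
T_m=\max_{k\in\mathcal K}\frac{\mathcal D_m(k)}{w_k}\quad\text{and}\quad T=\sup_{t\in I}\frac{\|\bW(t)\|^2}{t^\eta}.
\]
Let $\bxi_i$ consist of the first two coordinates of $(1-\epsilon_i^2)\bd_i$, so that $\bM_k=\sum_{i=m+1}^{m+k}\bxi_i$ is a martingale. Let $\bD$ be the upper left $2\times2$ block of $\var(\epsilon_0^2)\mathbf J$; it is positive definite by Lemma \ref{lln}.

\smallskip
\textit{Step 1: removing the estimator.} By \eqref{score}, \eqref{lipschitz} and Lemma \ref{rate}, with probability tending to one we have $\|\mathbf s_i-\bxi_i\|\leq G_i\|\hat\bu_m\|+R_i$ for all $i$. On account of \eqref{moments}, this gives $\sum_{i\leq m}\|\mathbf s_i-\bxi_i\|^2=o_P(m)$. Hence $\hat{\bD}_m=\bD+o_P(1)$, by Lemma \ref{lln} and the Cauchy--Schwarz inequality. It also gives
\[
\max_{1\leq k\leq n}\frac{\|\mathbf r_{m,k}-\bM_k\|}{k^{1/2}}
\leq\|\hat\bu_m\|\sum_{j=1}^n\frac{G_{m+j}}{j^{1/2}}+\sum_{j=1}^n\frac{R_{m+j}}{j^{1/2}}
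=O_P\Big(\Big(\frac nm\Big)^{1/2}\Big)=o_P(1).
\]
In both parts of the theorem, $w_k\geq k$ for all $k\in\mathcal K$. Therefore
\[
T_m^{1/2}=(1+o_P(1))\,\tilde T_m^{1/2}+o_P(1),\quad\text{where}\quad\tilde T_m=\max_{k\in\mathcal K}\frac{\|\bD^{-1/2}\bM_k\|^2}{w_k}.
\]

\smallskip
\textit{Step 2: the weak limit.} The conditional covariance matrix of $\bxi_i$ is the upper left block of $\var(\epsilon_0^2)\bd_i\bd_i^\top$. By Lemma \ref{lln} and the functional central limit theorem, $N^{-1/2}\bD^{-1/2}\bM_{\lfloor Nt\rfloor}$ converges weakly to $\bW(t)$. For a fixed integer $L\geq1$, the points $k/N$, $k\in\mathcal K$, become dense in $I\cap[2^{-L},2^L]$; in part (ii), this is because $n/r\to\infty$. So the maximum in $\tilde T_m$, restricted to $2^{-L}\leq k/N\leq2^L$, converges in distribution to the supremum in $T$, restricted to $2^{-L}\leq t\leq2^L$.

Since $E\|\bM_k\|^2\leq Ck$, Doob's $L^2$ inequality gives, for every integer $j$,
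\begin{equation}\label{dyadic}
E\max_{2^j\leq k/N\leq2^{j+1}}\frac{\|\bM_k\|^2}{w_k}+E\sup_{2^j\leq t\leq2^{j+1}}\frac{\|\bW(t)\|^2}{t^\eta}\leq C\,2^{j(1-\eta)},
\end{equation}
an empty maximum being zero. We sum over $j<-L$ in part (i), and over $j\geq L$ in part (ii). It follows that the restriction changes $\tilde T_m$ and $T$ by at most $C2^{-L|1-\eta|}$ in mean, uniformly in $m$. Letting $L\to\infty$, we conclude that $\tilde T_m$, and hence $T_m$, converges to $T$ in distribution.

\smallskip
\textit{Step 3: $c$ is a continuity point.} The process $\mathbf V(t)=\bW(t)-\min(t,1)\bW(1)$ is independent of $\bW(1)$, and $T=\Psi(\bW(1))$, where
\[
\Psi(\mathbf x)=\sup_{t\in I}t^{-\eta}\|\mathbf V(t)+\min(t,1)\mathbf x\|^2 .
\]
The bounds in \eqref{dyadic} are summable towards the open end of $I$. So, almost surely, the function under the supremum tends to zero there for every $\mathbf x$, and the supremum is attained. An attained supremum of strictly convex functions is strictly convex. Hence $\{\Psi=c\}$ meets every line in at most two points, and has Lebesgue measure zero. Conditioning on $\mathbf V$, we get $P\{T=c\}=0$, which proves the theorem.

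\smallskip
Finally, suppose that \eqref{filter} is restarted from $\sigma_m^2$ for the monitoring period. For $i>m$, \eqref{average} then holds with the sum stopped at $j=i-m-1$, and with $e_{m+1}=\omega+\alpha y_m^2+\beta\sigma_m^2$, whose ratio to $e_{m+1}^0=\sigma_{m+1}^2$ obeys the same bounds as before. So \eqref{score} and \eqref{lipschitz} remain valid, with $\ell_i=\bar\ell_i$. The vector $\bd_i$ is replaced by $\bd_i-\pi_{i-1}\cdots\pi_m\bd_m$, which lies coordinatewise between $\mathbf0$ and $\bd_i$, and within $Cq^{i-m}$ of $\bd_i$ in $L^2$. Uniform integrability and the limit of the conditional covariances are thus unaffected, and Steps 1--3 apply unchanged.
\end{proof}

\subsection{The boundary case}\label{boundary}

Let $\gamma=0$. It remains to prove that $\sigma_i^{-2}\to0$ in probability, and the bound on $R_i$ in \eqref{moments}. We first show that, for each $t>0$ and with $C$ depending on $t$,
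\begin{equation}\label{critical}
E\sigma_l^{-2t}\leq Cl^{-1/2},\qquad l\geq1,
\end{equation}
which implies the former claim. Estimates of this kind are classical for centred random walks (cf.\ \citealp{Koz}); we include a direct argument.

Let $U_l=\max_{0\leq j\leq l}\sum_{k=1}^j\log a_k$. By \eqref{ratio} and time reversal, $E\sigma_{l+1}^{-2t}\leq\omega_0^{-t}Ee^{-tU_l}$. The function $F(x)=x+t^{-1}\beta_0^te^{-tx}$ is increasing on $[\log\beta_0,\infty)$, and $U_{l+1}$ has the same law as $\max(0,\log a_0+U_l)$. Since $\log a_0+U_l\geq\log\beta_0$ and $E\log a_0=0$, we get
\[
EF(U_{l+1})\geq EF(\log a_0+U_l)=EF(U_l)+t^{-1}\beta_0^t(Ea_0^{-t}-1)Ee^{-tU_l},
\]
where $Ea_0^{-t}>1$ by the strict form of Jensen's inequality. We sum these inequalities, and use the monotonicity of $U_l$ and Doob's inequality, to obtain
\[
(l+1)Ee^{-tU_l}\leq C\,EF(U_{l+1})\leq C(l+1)^{1/2}.
\]
This proves \eqref{critical}.

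Now choose $0<t\leq1/14$ such that $\rho=\lambda q\beta_0^{-t}<1$. Since $\sigma_i^2\geq\beta_0^j\sigma_{i-j}^2$ and $i\leq(j+1)(i-j)$ for $0\leq j<i$, \eqref{critical} gives
\[
|K_i\sigma_i^{-2t}|_{14}\leq\sum_{j=0}^{i-1}\rho^j|\sigma_{i-j}^{-2t}|_{14}\leq C\sum_{j=0}^{i-1}\rho^j(i-j)^{-1/28}\leq Ci^{-1/28}.
\]
As $\lambda\beta_0<1$, we have $\Delta_i\leq C\sigma_i^{-2}$ in \eqref{R}. Recalling that $K_i\geq1$ and $\sigma_i^2\geq\omega_0$, we conclude that
\[
E(R_i+R_i^2)\leq CE(K_i^{14}\sigma_i^{-2})\leq CE(K_i\sigma_i^{-2t})^{14}\leq Ci^{-1/2},
\]
as required.\qed

\end{document}
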